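# Metric entropy as the cost of numerical differentiation on an interval, from Sobolev to analytic classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the derivative of a function on $[-1,1]$ can be recovered from data with $L_2$-error $\delta$. The smoothness classes are restrictions of unit balls of Hilbert spaces with an increasing Fourier weight $\psi$ of at most exponential growth, where $\psi(\omega)/\omega^2$ is eventually non-decreasing. The best $L_2$-error has the order $\delta H(\delta)$, where $H$ is the Kolmogorov entropy of the class. If $\psi(2\omega)/\psi(\omega)\to\infty$ and $\log\psi(\omega)=o(\omega)$, it is asymptotic to $\frac2\pi\delta H(\delta)$. The entropy also gives the least Markov constant of a subspace approximating the class. For $\psi(\omega)=\exp(\omega^\theta)$, $0<\theta\le1$, Gaussian white noise and deterministic noise give the same order of $L_2$-error exactly when $\theta\ge1/2$.

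We then construct one orthonormal basis whose differentiated partial sums, in $L_2$ and under deterministic noise, lose at most a factor $\log H(\delta)$ on all these classes and are order optimal on any prescribed countable family of them. With a priori truncation, no basis is order optimal for uncountably many $\theta$, and none has loss $o(\log H(\delta))$ on a set of exponents of positive measure.

**Keywords.** Numerical differentiation, metric entropy, Markov inequality, Legendre polynomials, stochastic white noise, Volterra operator.

**2020 Mathematics Subject Classification.** 65D25, 41A46, 41A17, 65J20, 47A45.

## 1 Introduction and brief overview

Recovering a derivative from inexact data is one of the basic ill-posed problems [3]. Let $y$ be a real function on $I=[-1,1]$, observed as $y_\delta=y+\delta\xi$, and let $\|\cdot\|$ be the norm of $L_2(I)$. The noise is *deterministic* if $\|\xi\|\le1$. It is *white* if $\mathbb E\langle\xi,g\rangle=0$ and $\mathbb E\langle\xi,g\rangle^2=\|g\|^2$ for all $g\in L_2(I)$.

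By a *design* we mean an orthonormal basis $\{e_k\}$ of $L_2(I)$ with elements in $H^1(I)$. If $P_n$ is the orthogonal projector onto $V_n=\operatorname{span}\{e_1,\dots,e_n\}$, the derivative is approximated by
$$D_ny_\delta=(P_ny_\delta)'. \tag{1.1}$$
This method amplifies deterministic noise by $M(V_n)$ and white noise by $\Sigma(V_n)$, where
$$M(V)=\sup_{0\ne v\in V}\frac{\|v'\|}{\|v\|},\qquad \Sigma(V)^2=\sum_k\|v_k'\|^2,$$
and $\{v_k\}$ is any orthonormal basis of $V$. We call $M(V)$ the Markov constant of $V$.

Lu, Naumova and Pereverzev [12] recommend the Legendre design. For it both factors have the order $n^2$, and on analytic functions (1.1) has the error $O(\delta\log^2\delta)$ under either kind of noise. Recent studies, such as [10, 16], treat further classes defined by classical orthogonal expansions. Three questions arise. Is the factor $n^2$ a defect of polynomials, or is it forced by the problem? For which smoothness is white noise no worse than deterministic noise? And can any one design be recommended for all kinds of smoothness?

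To compare designs, one needs classes whose definition does not refer to a design. We call $\psi:[0,\infty)\to[1,\infty)$ *admissible* if it is continuous and strictly increasing, $\psi(0)=1$, the ratio $\psi(\omega)/\omega^2$ is non-decreasing for large $\omega$, and $\log\psi(\omega)=O(\omega)$ as $\omega\to\infty$. We call it *intermediate* if, in addition,
$$\psi(2\omega)/\psi(\omega)\to\infty,\qquad \log\psi(\omega)=o(\omega).$$
With $\hat f(\omega)=\int f(t)e^{-it\omega}dt$, let $F_\psi$ consist of the restrictions to $I$ of the real functions satisfying
$$\|f\|_{H^\psi}^2:=\frac1{2\pi}\int_{\mathbb R}\psi(|\omega|)^2|\hat f(\omega)|^2d\omega\le1 .$$
This covers the Sobolev classes of order $r>2$, classes of functions analytic in a strip, and the Gevrey classes with $\psi_\theta(\omega)=\exp(\omega^\theta)$, $0<\theta<1$. The last ones are intermediate.

Put $\sigma(\delta)=\psi^{-1}(1/\delta)$. On the line or the circle the best error has the order $\delta\sigma(\delta)$, and the Fourier cut-off attains it for every $\psi$ (compare [6, 13]). There the noise is multiplied by the number of degrees of freedom per unit length that are visible at accuracy $\delta$. We show that on an interval it is multiplied by the number of *bits*.

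Let $H(\delta)$ be the natural logarithm of the least number of $L_2(I)$-balls of radius $\delta$ that cover $F_\psi$. Under deterministic noise, the least worst-case $L_2$-error of any method satisfies
$$e(\delta)\asymp\delta H(\delta)\quad(\psi\text{ admissible}),\qquad e(\delta)\sim\frac2\pi\,\delta H(\delta)\quad(\psi\text{ intermediate}). \tag{1.2}$$
Without the factor $\delta$, the same relations hold for the least Markov constant of a subspace that approximates $F_\psi$ to within $\delta$. The contributions of disjoint frequency bands to this constant add up. This is why no design can serve all classes optimally.

The closest earlier result known to us is the theorem of Platte, Trefethen and Kuijlaars [15], by which stable approximation of analytic functions from equispaced samples converges at most root-exponentially. Particular compromises between accuracy and stability are constructed in [1, 9]. For Sobolev classes the order in (1.2) is classical, and for Gevrey classes the additional logarithm caused by the boundary is already visible in the Cartan–Gorny inequalities [5]. We are not aware of earlier work identifying the optimal error or the least Markov constant with the entropy.

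Our proofs borrow the filtering formula of Yovits and Jackson [18] and the triangular model of Livšic [11] (see also [4]). We prove both in the form needed. The logarithmic integral that appears is of the same kind as Bode's sensitivity integral [2].

In Section 2 we compute the entropy, and in Section 3 we analyse differentiation near an end point. Section 4 contains the optimal bounds in $L_2$ and $C$, and the result on white noise. In Section 5 we find the price of using one design for all classes. The last section returns to Legendre polynomials.

The letters $c,C$ denote positive constants that may change from line to line and may depend on $\psi$ when an index function is involved. We write $a\cong b$ if $a\asymp b$ for every admissible $\psi$ and $a/b\to1$ for every intermediate $\psi$, as the accuracy parameter tends to zero.

## 2 Entropy of the smoothness classes

A *weight* is an even, bounded, integrable function $\rho\ge0$ on $\mathbb R$ with positive integral. Put
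$$\|f\|_\rho^2=\frac1{2\pi}\int\frac{|\hat f|^2}{\rho}\,d\omega,\qquad S(\rho)=\frac1{2\pi}\int\log(1+\rho)\,d\omega .$$
The space $X_\rho$ consists of the $f\in L_2(\mathbb R)$ with $\|f\|_\rho<\infty$, where $\hat f$ must vanish a.e. on $\{\rho=0\}$. For a function on $I$, let $|f|_\rho$ be the least norm of an extension in $X_\rho$.

The restriction $X_\rho\to L_2(I)$ is a Hilbert–Schmidt operator. If $s_k$ are its singular values and $u_k\in L_2(I)$ its real singular functions, then $|f|_\rho^2=\sum s_k^{-2}\langle f,u_k\rangle^2$. Let $V(\rho)=\operatorname{span}\{u_k:s_k>1\}$, and let $P$ be the orthogonal projector onto it. Then
$$|v|_\rho\le\|v\|\quad(v\in V(\rho)),\qquad \|f-Pf\|\le|f-Pf|_\rho\le|f|_\rho,\qquad |Pf|_\rho\le|f|_\rho . \tag{2.1}$$

For admissible $\psi$ and $0<\varepsilon\le1$ set $\rho_\varepsilon(\omega)=(\varepsilon\psi(|\omega|))^{-2}$, so that $\|f\|_{\rho_\varepsilon}=\varepsilon\|f\|_{H^\psi}$. The functions $u_k$ for these weights do not depend on $\varepsilon$. They form a design, which we call the *singular design* of $F_\psi$. Let $n(\varepsilon)=\dim V(\rho_\varepsilon)$, let $\rho_\varepsilon^0=\rho_\varepsilon1_{[-\sigma(\varepsilon),\sigma(\varepsilon)]}$, and define
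$$\Lambda(\varepsilon)=\frac2\pi\int_0^\infty\log^+\frac1{\varepsilon\psi(\omega)}\,d\omega=\frac2\pi\int_\varepsilon^1\sigma(t)\frac{dt}t .$$

**Lemma 2.1.** *Let $\psi$ be admissible and let $K\ge1$ be fixed. Write $\sigma=\sigma(\varepsilon)$, $\Lambda=\Lambda(\varepsilon)$ and $L=\log(1/\varepsilon)$. As $\varepsilon\to0$:*

(i) *$L=O(\sigma)$ and $\sigma+L^2=O(\Lambda)$. For intermediate $\psi$ one has $\sigma+L^2=o(\Lambda)$.*

(ii) *$\sigma(\varepsilon/K)\asymp\sigma$ and $\Lambda(\varepsilon/K)\cong\Lambda$.*

(iii) *$\rho_\varepsilon\le e^{2L}$, $\rho_\varepsilon(\omega)\le(\sigma/\omega)^4$ for $|\omega|>\sigma$, and $\Lambda\le S(\rho_\varepsilon^0)\le S(\rho_\varepsilon)\le\Lambda+\sigma$.*

*Proof.* Integrating only over $[0,\sigma/2]$, or only over $[0,\sigma(\sqrt\varepsilon)]$, gives
$$\Lambda\ge\frac\sigma\pi\log\frac{\psi(\sigma)}{\psi(\sigma/2)},\qquad \Lambda\ge\frac L\pi\,\sigma(\sqrt\varepsilon).$$
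Together with the growth conditions on $\psi$, this proves (i). The monotonicity of $\psi(\omega)/\omega^2$ yields the tail bound in (iii) and $\sigma(\varepsilon/K)\le\sqrt K\sigma$. Hence $\Lambda(\varepsilon/K)-\Lambda=O(\sigma)$, which gives (ii). For the last assertion use $\log^+x\le\log(1+x)\le\log^+x+\min\{1,x\}$. □

We shall need band-limited cut-off functions. For $0<a\le1$ and $L\ge1$, let $\kappa_{a,L}$ be the probability density proportional to $(\sin(\pi t/a)/(\pi t/a))^{2m}$, where $m=\lceil L\rceil+1$. Before normalization its mass is at least $a(2/\pi)^{2m}$, and its mass outside $[-a,a]$ is at most $2a\pi^{-2m}$. Therefore
$$\int_{|t|>a}\kappa_{a,L}\,dt\le e^{-L},\qquad \operatorname{supp}\hat\kappa_{a,L}\subset[-6\pi L/a,\,6\pi L/a]. \tag{2.2}$$
For fixed $a$, these densities form an approximate identity as $L\to\infty$.

The next lemma is of a classical type [8, 14, 17].

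**Lemma 2.2.** *For admissible $\psi$ one has $n(\varepsilon)\asymp\sigma(\varepsilon)$ and $H(\varepsilon)\cong\Lambda(\varepsilon)$.*

*Proof.* For $b\ge1$ let $U_b$ consist of the functions $p(t)\sin t/t$, where $p$ is a real trigonometric polynomial of period 2 with frequencies in $[-(b-1),b-1]$. These functions are band-limited to $[-b,b]$, and their norms in $L_2(\mathbb R)$ and $L_2(I)$ are both comparable to $\|p\|$. Thus
$$\dim U_b\ge\tfrac2\pi b-2,\qquad \|f\|_{H^\psi}\le C_1\psi(b)\|f\|\quad(f\in U_b). \tag{2.3}$$
By the min-max principle, $n(\varepsilon)\ge\frac2\pi\sigma(2C_1\varepsilon)-2$, where $\sigma(t)=0$ for $t>1$.

Conversely, let $\|f\|_{H^\psi}\le1$, and let $g$ be the part of $f$ with frequencies $|\omega|\le\sigma(\varepsilon/2)$. Then $\|f-g\|\le\varepsilon/2$ and $\|g\|_{L_2(\mathbb R)}\le1$. Put $\phi=1_{[-1-a,1+a]}*\kappa_{a,L}$ with $e^{-L}=\varepsilon/4$. The translates of $\phi$ by multiples of $2(1+a)$ are non-negative and sum to one, and $1-\phi\le\varepsilon/4$ on $I$. So the periodization $p$ of $\phi g$ with period $2(1+a)$ satisfies $\|g-p\|\le\varepsilon/2$. It is a trigonometric polynomial with frequencies at most $\sigma(\varepsilon/2)+6\pi L/a$. Counting them gives
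$$n(\varepsilon)\le(1+a)\tfrac2\pi\sigma(\varepsilon/2)+C_a\log(4/\varepsilon).$$
The first assertion now follows from Lemma 2.1.

The set $F_\psi$ is an ellipsoid with semi-axes $s_k\le1$, of which $n(t)$ exceed $t$. Comparison of volumes gives $H(\varepsilon)\ge\sum\log^+(s_k/\varepsilon)$. It also shows that the section spanned by the axes with $s_k>\varepsilon/2$ has an $\varepsilon/2$-net with at most $\prod_{s_k>\varepsilon/2}(6s_k/\varepsilon)$ points. Consequently
$$0\le H(\varepsilon)-\int_\varepsilon^1n(t)\frac{dt}t\le n(\varepsilon/2)\log6 .$$
Insert the two bounds for $n(t)$ and use Lemma 2.1. In the intermediate case let $a\to0$ at the end. □

## 3 Differentiation near an end point

In this section no index function is involved, and constants depend only on the parameters indicated.

Let $\rho$ be a weight vanishing outside $[-\sigma,\sigma]$, where $\sigma\ge1$, and put $S=S(\rho)$. We equip the complex space $X_\rho$ with the equivalent Hilbert norm
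$$[f]^2=\int_{-\infty}^1|f(t)|^2dt+\|f\|_\rho^2$$
and denote its inner product by $[\cdot,\cdot]$. The operator $D=d/dt$ is bounded on $X_\rho$, and its spectrum lies in $i[-\sigma,\sigma]$. The shifts $e^{-tD}f=f(\cdot-t)$, $t\ge0$, are contractions. Define $k\in X_\rho$ by $[f,k]=f(1)$. Integration by parts gives
$$D+D^*=[\,\cdot\,,k]\,k . \tag{3.1}$$

**Lemma 3.1.** *One has $[k]^2=S$. Moreover, there is an isometry $U:L_2(0,S)\to X_\rho$ with $U1=k$ such that*
$$D=A+UTU^*,\qquad (Tg)(s)=\int_s^Sg(u)\,du, \tag{3.2}$$
*where $A$ is skew-adjoint and has norm at most $\sigma$.*

*Proof.* To compute $[k]$, move the end point to $0$. By duality,
$$[k]^2=\min_g\frac1{2\pi}\int\big(|\hat g|^2+\rho|1-\hat g|^2\big)d\omega,$$
where $g\in L_2(-\infty,0)$, so that $\hat g$ runs through the Hardy space $\mathcal H^2$ of the upper half-plane. Let
$$G(z)=\exp\Big(\frac1{2\pi i}\int\frac{\log(1+\rho(\omega))}{\omega-z}\,d\omega\Big).$$
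This function is bounded, $|G|\ge1$, $G^{\pm1}-1\in\mathcal H^2$, and $|G|^2=1+\rho$ on $\mathbb R$. The integrand above equals
$$\big|G(1-\hat g)-1/\bar G\big|^2+1-|G|^{-2}.$$
The function $G(1-\hat g)-1$ runs through $\mathcal H^2$, while $1/\bar G-1$ is orthogonal to $\mathcal H^2$. Hence the minimum is attained at $G(1-\hat g)=1$, and
$$[k]^2=\frac1\pi\int\operatorname{Re}(1-1/G)\,d\omega=\lim_{x\to\infty}x\operatorname{Re}\big(1-1/G(ix)\big)=S .$$
The middle equality follows from the Poisson formula for the bounded non-negative harmonic function $\operatorname{Re}(1-1/G)$.

For $|\lambda|\le\sigma$, let $Q_\lambda$ be the orthogonal projector in $X_\rho$ onto the functions with $\operatorname{supp}\hat f\subset[-\sigma,\lambda]$. This family is strongly continuous and increases from zero to the identity, and its ranges are invariant under $D$. The function $m(\lambda)=[Q_\lambda k]^2$ is continuous with range $[0,S]$, and $[Q_\lambda k,Q_\mu k]=m(\min\{\lambda,\mu\})$. So $1_{(0,m(\lambda))}\mapsto Q_\lambda k$ extends to an isometry $U$ with
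$$U1=k,\qquad Q_\lambda Ug=U(1_{(0,m(\lambda))}g).$$

The compact operator $W=UTU^*$ leaves the range of each $Q_\lambda$ invariant, and $W+W^*=[\cdot,k]k$. By (3.1), $A=D-W$ is skew-adjoint. It leaves the same ranges invariant and therefore commutes with all $Q_\lambda$.

The essential spectrum of $A$ is that of $D$. Thus a spectral point of $A$ outside $i[-\sigma,\sigma]$ would be an eigenvalue of finite multiplicity. On its eigenspace the $Q_\lambda$ would form a continuous family of projectors joining zero to the identity, which is impossible in finite dimension. □

The Volterra operator in (3.2) satisfies
$$\|T\|=\frac2\pi S,\qquad \|T\|_{\rm HS}=\frac S{\sqrt2},\qquad \|T^*1\|_{L_2(0,S)}=\frac{S^{3/2}}{\sqrt3}.$$
Since $f(t)=[e^{-(1-t)D}f,k]$, it follows that for $t\le1$
$$|f(t)|\le S^{1/2}[f],\qquad |f'(t)|\le[D^*k]\,[f],\qquad \Big|[D^*k]-\frac{S^{3/2}}{\sqrt3}\Big|\le\sigma S^{1/2}. \tag{3.3}$$

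We first derive lower bounds. They do not require $\rho$ to be monotone.

**Lemma 3.2.** *For every $\eta>0$ there is $C_\eta$ such that the following holds for all $\rho$ and $\sigma$ as above.*

(i) *There is a real $f\in X_\rho$ with $[f]=1$ and $\|f'\|\ge(\frac2\pi-\eta)S-C_\eta\sigma$.*

(ii) *If a finite-dimensional space $V\subset H^1(I)$ satisfies $\operatorname{dist}(f,V)\le\|f\|_\rho$ in $L_2(I)$ for all real $f\in X_\rho$, then $M(V)\ge(\frac2\pi-\eta)S-C_\eta\sigma$.*

*Proof.* (i) Let $g$ be a unit vector at which $T$ attains its norm, and put $f=Ug$. Then $[Df]\ge\frac2\pi S-\sigma$ and
$$\|f'\|^2=[Df]^2-[e^{-2D}Df]^2 .$$
Both $e^{-tD}$ and $e^{-tW}$ are contraction semigroups, so by Duhamel's formula they differ in norm by at most $t\sigma$. For $t=\tau/S\le2$ we obtain
$$[e^{-2D}Df]\le[e^{-tD}Df]\le\sigma+\tau\sigma+\|e^{-tT}Tg\|_{L_2(0,S)}.$$

By scaling, the last term is $S\beta(\tau)$, with $\beta$ independent of $S$. We claim that $\beta(\tau)\to0$ as $\tau\to\infty$. For $S=1$, the function $e^{-\tau T}1$ is the Bessel function $J_0(2\sqrt{\tau(1-s)})$, which tends to zero in $L_2(0,1)$. The vectors $T^n1$ span a dense set, so $e^{-\tau T}\to0$ strongly, as claimed.

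Choose $\tau$ with $\beta(\tau)\le\eta$. Then $\|f'\|\ge(\frac2\pi-\eta)S-(2+\tau)\sigma$ when $S\ge\tau/2$, and otherwise this bound is trivial. Since $\rho$ is even, $[f]^2$ and $\|f'\|^2$ split into the contributions of $\operatorname{Re}f$ and $\operatorname{Im}f$. One of these parts, normalized, gives a real example.

(ii) Fix $0<q<1$ and consider the weight $q^4\rho$. Its integral $S_1=S(q^4\rho)$ satisfies $S-C_q\sigma\le S_1\le S$. If $S_1\le3\sigma$, the assertion is trivial for a large constant. Otherwise $D$ has norm at most $S_1$ in the corresponding space. The function from (i) for this weight then satisfies
$$\|f\|\le1,\qquad \|f\|_\rho\le q^2,\qquad \|f''\|\le S_1^2,\qquad \max_I|f'|\le S_1^{3/2}.$$

Take $v\in V$ with $\|f-v\|\le q^2$. Put $t=q/S_1$ and $\Delta f=(f(\cdot+t)-f)/t$. In $L_2(-1,1-t)$, the norms of $f'-\Delta f$, $\Delta(f-v)$ and $\Delta v$ are at most $qS_1$, $2qS_1$ and $\|v'\|$, respectively. The norm of $f'$ in $L_2(1-t,1)$ is at most $\sqrt q\,S_1$. Hence
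$$\|f'\|\le(1+q^2)M(V)+4\sqrt q\,S_1 .$$
Using (i) with $\eta/2$ and choosing $q$ small proves the assertion. □

For upper bounds we pass from the half-line to the interval.

**Lemma 3.3.** *Let $\rho$ be a weight that is non-increasing in $|\omega|$. Suppose that $\sigma,L\ge1$, $\rho\le e^{2L}$, and $\rho(\omega)\le(\sigma/\omega)^4$ for $|\omega|>\sigma$. For $\eta>0$ put*
$$B=(1+\eta)S(\rho)+C_\eta(\sigma+L^2).$$
*If $C_\eta$ is sufficiently large, then, with an absolute constant $C_0$,*
$$\|f'\|\le\frac2\pi B\,\big(\|f\|+C_0|f|_\rho\big),\qquad \|f'\|_{C(I)}\le\frac{B^{3/2}}{\sqrt3}\big(\|f\|+C_0|f|_\rho\big). \tag{3.4}$$
*Moreover,*
$$\Sigma(V(\rho))\le C\Big(S(\rho)+L^2+(\sigma+L)\sqrt{\dim V(\rho)}\Big). \tag{3.5}$$

*Proof.* Identify $f$ with its extension of least norm, which depends linearly on $f$. Its part $f_1$ with frequencies $|\omega|>\sigma$ satisfies
$$\|f_1\|\le\|f\|_\rho,\qquad \|f_1'\|\le\sigma\|f\|_\rho,\qquad \sup|f_1'|\le\sigma^{3/2}\|f\|_\rho. \tag{3.6}$$
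So it suffices to prove (3.4), with $\|f\|_\rho$ on the right, for $f$ band-limited to $[-\sigma,\sigma]$. By enlarging $C_\eta$ we may also assume that $L$ exceeds any given number depending on $\eta$.

Fix a smooth function $0\le\chi\le1$ supported in $[-1/2,3]$, and put $\phi=\chi*\kappa_{1/2,L}$ and $\tau=12\pi L$. By (2.2), $\phi\le e^{-L}$ on $(-\infty,-1]$ and $\operatorname{supp}\hat\phi\subset[-\tau,\tau]$. Also $\sup|\phi'|+\|\hat\phi\|_{L_1}\le C$, and $\phi\to\chi$ uniformly as $L\to\infty$. Define
$$\tilde\rho(\omega)=\rho\big((|\omega|-\tau)_+\big)1_{\{|\omega|\le\sigma+\tau\}},\qquad \tilde S=S(\tilde\rho)\le S(\rho)+CL^2 .$$
Minkowski's inequality gives $\|\phi f\|_{\tilde\rho}\le C\|f\|_\rho$. Since $\|f\|_{L_2(\mathbb R)}\le e^L\|f\|_\rho$, the half-line norm belonging to $\tilde\rho$ satisfies
$$[\phi f]^2\le\|\phi f\|^2+C\|f\|_\rho^2. \tag{3.7}$$

By Lemma 3.1 for $\tilde\rho$,
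$$\|\phi f'\|\le\big(\tfrac2\pi\tilde S+\sigma+\tau\big)[\phi f]+C\|f\|.$$
Choose $\chi$ with $\chi(t)^2+\chi(-t)^2=1$ on $I$. Apply the last inequality to $f(t)$ and $f(-t)$, and take the Euclidean norm of the resulting pair. With (3.7), this proves the first bound in (3.4).

For the second bound choose $\chi=1$ on $[0,1]$. On this interval $f'=(\phi f)'/\phi-\phi'\cdot(\phi f)/\phi^2$. By (3.3),
$$|f'|\le(1+o(1))\Big(\frac{\tilde S^{3/2}}{\sqrt3}+(\sigma+\tau+C)\tilde S^{1/2}\Big)[\phi f]\quad\text{on }[0,1],$$
where $o(1)$ refers to $L\to\infty$. Now use (3.7), and treat $[-1,0]$ by reflection.

For (3.5) use the first choice of $\chi$, and let $v_0$ be the band-limited part of $v\in V(\rho)$. By (2.1), (3.6) and (3.7), $[\phi v_0]\le C\|v\|$. In the identity
$$\phi v_0'=UTU^*(\phi v_0)+A(\phi v_0)-\phi'v_0,$$
the first term defines an operator $V(\rho)\to L_2(I)$ of Hilbert–Schmidt norm at most $C\tilde S$. The other terms, and $v\mapsto(v-v_0)'$, define operators of norm at most $C(\sigma+L)$. Reflection completes the proof. □

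## 4 Error bounds in $L_2$ and in the space of continuous functions

Comparison with the Neumann eigenvalues $(\pi(k-1)/2)^2$ shows that every $n$-dimensional space $V\subset H^1(I)$ satisfies
$$M(V)\ge\tfrac\pi2(n-1),\qquad \Sigma(V)\ge c\,(n-1)^{3/2}. \tag{4.1}$$
Accuracy can force much larger values. Let $M^*(\varepsilon)$ and $\Sigma^*(\varepsilon)$ be the infima of $M(V)$ and $\Sigma(V)$ over all finite-dimensional $V\subset H^1(I)$ such that
$$\sup_{y\in F_\psi}\operatorname{dist}(y,V)\le\varepsilon. \tag{4.2}$$

**Theorem 4.1.** *For admissible $\psi$,*
$$M^*(\varepsilon)\cong\frac2\pi H(\varepsilon),\qquad \Sigma^*(\varepsilon)\asymp H(\varepsilon)+\sigma(\varepsilon)^{3/2}.$$
*The spaces $V(\rho_\varepsilon)$ of the singular design attain both relations and have the least dimension compatible with (4.2).*

*Proof.* Let $V$ satisfy (4.2). The semi-axes of $F_\psi$ are its Kolmogorov widths, so $\dim V\ge n(\varepsilon)$. By Lemma 2.2 and (4.1), $M(V)\ge c\sigma(\varepsilon)$ and $\Sigma(V)\ge c\sigma(\varepsilon)^{3/2}$. Lemma 3.2(ii) with $\rho=\rho_\varepsilon^0$ gives
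$$M(V)\ge\big(\tfrac2\pi-\eta\big)\Lambda(\varepsilon)-C_\eta\sigma(\varepsilon).$$
Together with $\Sigma(V)\ge M(V)$ and Lemmas 2.1 and 2.2, these inequalities prove the lower bounds.

By (2.1), the space $V(\rho_\varepsilon)$ satisfies (4.2), and its elements satisfy $|v|_{\rho_{q\varepsilon}}\le q\|v\|$ for $0<q\le1$. Lemma 3.3 for $\rho_{q\varepsilon}$ gives $M(V(\rho_\varepsilon))\le\frac2\pi(1+C_0q)B$, where by Lemma 2.1
$$B\le(1+\eta)\Lambda(\varepsilon)+C_{\eta,q}\big(\sigma(\varepsilon)+\log^2\varepsilon\big). \tag{4.3}$$
Since $q$ and $\eta$ are arbitrary, this is the required upper bound for $M$. The bound for $\Sigma$ follows from (3.5). □

We now allow arbitrary methods. For $Z=L_2(I)$ or $Z=C(I)$ put
$$e(\delta;Z)=\inf_R\ \sup\big\{\|y'-R(y_\delta)\|_Z:\ y\in F_\psi,\ \|y-y_\delta\|\le\delta\big\},$$
where the infimum is over all maps $R:L_2(I)\to Z$.

**Theorem 4.2.** *For admissible $\psi$,*
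$$e(\delta;L_2)\cong\frac2\pi\,\delta H(\delta),\qquad e(\delta;C)\cong\frac1{\sqrt3}\,\delta H(\delta)^{3/2}.$$
*Both relations are attained by (1.1) with the singular design and a truncation level depending only on $\psi$ and $\delta$.*

*Proof.* If $y\in F_\psi$ and $\|y\|\le\delta$, then $y$ and $-y$ are both compatible with zero data. Hence $e(\delta;Z)\ge\|y'\|_Z$. For the weight $\rho_\delta^0$, every real $f$ with $[f]=1$ yields such a function $y=\delta f$. Take $f$ from Lemma 3.2(i), and then $f=D^*k/[D^*k]$, for which $f'(1)=[D^*k]$. With $S=S(\rho^0_\delta)$ and $\sigma=\sigma(\delta)$ we get
$$e(\delta;L_2)\ge\delta\Big(\big(\tfrac2\pi-\eta\big)S-C_\eta\sigma\Big),\qquad e(\delta;C)\ge\delta\Big(\frac{S^{3/2}}{\sqrt3}-\sigma S^{1/2}\Big).$$

These bounds suffice when $S/\sigma$ is large. Otherwise we use two further test functions. By (2.3) and (4.1), an element of $U_\sigma$ gives $e(\delta;L_2)\ge c\delta\sigma$. Next, fix a real $g$ band-limited to $[-1,1]$ with $\|g\|_{L_2(\mathbb R)}=1$ and $g'(0)\ne0$. Then $y(t)=\delta\sqrt\sigma\,g(\sigma t)$ gives $e(\delta;C)\ge c\delta\sigma^{3/2}$. The lower bounds follow from Lemmas 2.1 and 2.2.

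For the upper bounds let $\varepsilon=q\delta$, let $P$ project onto $V(\rho_\varepsilon)$, and put
$$r=y-Py_\delta=(y-Py)+P(y-y_\delta).$$
By (2.1), both $\|r\|$ and $|r|_{\rho_\varepsilon}$ are at most $(1+q)\delta$. Therefore
$$\|r\|+C_0|r|_{\rho_{q\varepsilon}}\le(1+q)(1+C_0q)\delta .$$
Apply (3.4) with $\rho_{q\varepsilon}$, then (4.3) and Lemmas 2.1 and 2.2. In the intermediate case let $q$ and $\eta$ tend to zero sufficiently slowly as $\delta\to0$. □

For Gaussian white noise, let $e_{\rm w}(\delta)$ be the infimum over all estimators $R$ of $\sup_{y\in F_\psi}(\mathbb E\|y'-R(y_\delta)\|^2)^{1/2}$.

**Theorem 4.3.** *Let $\psi$ be admissible, and assume that $\psi(2\omega)\ge\sqrt\omega\,\psi(\omega)$ for large $\omega$. Then*
$$e_{\rm w}(\delta)\asymp\delta\big(H(\delta)+\sigma(\delta)^{3/2}\big).$$
*The singular design attains the upper bound for every white noise, Gaussian or not.*

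*Proof.* For any white noise,
$$\mathbb E\|y'-D_ny_\delta\|^2=\|(y-P_ny)'\|^2+\delta^2\Sigma(V_n)^2. \tag{4.4}$$
Take $V_n=V(\rho_\delta)$. The first term is $O(\delta^2H(\delta)^2)$ by (2.1) and (3.4), and the second is bounded by Theorem 4.1.

For the lower bound, suppose that $f_1,\dots,f_m$ are orthogonal in $L_2(I)$, that $0<\|f_i\|\le\delta$, and that all sums $\sum\pm f_i$ belong to $F_\psi$. Choose the signs independently and uniformly. The statistics $\langle y_\delta,f_i\rangle/(\delta\|f_i\|)$ are sufficient. Given the signs, they are independent normal variables with variance one and means $\pm\|f_i\|/\delta\in[-1,1]$. Given the data, the signs are therefore independent, and the expected conditional variance of each is bounded below by an absolute constant. The Bayes risk thus yields
$$e_{\rm w}(\delta)^2\ge c\sum_i\|f_i'\|^2 .$$

With $m=1$ and the test functions from Theorem 4.2, we get $e_{\rm w}(\delta)\ge c\delta H(\delta)$. Next let $\sigma=\sigma(\delta)$ and take $f_i=c\delta v_i$, where $\{v_i\}$ is an $L_2(I)$-orthonormal basis of $U_{\sigma/2}$. Since $\psi(\sigma/2)\le\sqrt2/(\delta\sqrt\sigma)$, formula (2.3) shows that all signed sums lie in $F_\psi$ when $c$ is small. By (4.1), $e_{\rm w}(\delta)\ge c\delta\sigma^{3/2}$. □

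For $\psi=\psi_\theta$, $0<\theta\le1$, and $L=\log(1/\delta)$ we have
$$\sigma(\delta)=L^{1/\theta},\qquad \Lambda(\delta)=\frac{2\theta}{\pi(1+\theta)}L^{1+1/\theta}. \tag{4.5}$$
Hence $e(\delta;L_2)\asymp\delta L^{1+1/\theta}$ and $e_{\rm w}(\delta)\asymp\delta(L^{1+1/\theta}+L^{3/(2\theta)})$. The two orders agree exactly when $\theta\ge1/2$.

## 5 Adaptation to unknown smoothness with a single design

The singular design depends on $\psi$. We first show how singular spaces belonging to different weights can be joined into one design.

**Lemma 5.1.** *Let $0\le w_1\le w_2\le\dots$ be non-increasing functions on $[0,\infty)$ such that*
$$w_j\le2^{j/2},\qquad \operatorname{supp}w_j\subset[0,2^j],\qquad \int_0^\infty w_j\,d\omega\le C2^j. \tag{5.1}$$
*Put $\rho^{(j)}(\omega)=16^j(1+\omega^2)^{-2}e^{2w_j(|\omega|)}$ and $|f|_j=|f|_{\rho^{(j)}}$. There are a design, integers $n_1\le n_2\le\dots$ and a constant $C_*$ such that*
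$$\|y'-D_{n_l}y_\delta\|\le C_*2^l\delta\quad\text{for all }l\ge j, \tag{5.2}$$
*whenever $|y|_j\le\delta$ and $\|y-y_\delta\|\le\delta$.*

*Proof.* By (5.1), $S(\rho^{(j)})\le C2^j$. Lemma 3.3 applies with $\sigma=2^j$ and $L=2j+2^{j/2}$. Also $\rho^{(j+1)}\ge16\rho^{(j)}$. Thus, for $f\in H^2(I)$,
$$\|f'\|\le C2^j(\|f\|+|f|_j),\qquad |f|_{j+1}\le\tfrac14|f|_j. \tag{5.3}$$

Let $\Pi_j$ project orthogonally onto $V(\rho^{(j)})$. Given $f$ and $j$, set $f_{j-1}=f$ and $f_l=\Pi_lf_{l-1}$ for $l\ge j$. By (2.1) and (5.3),
$$\|f_{l-1}-f_l\|\le|f_{l-1}-f_l|_l\le|f_{l-1}|_l\le4^{j-l}|f|_j .$$
The derivative of $f_{l-1}-f_l$ therefore has norm at most $C2^l4^{j-l}|f|_j$. So $R_jf=\lim_lf_l$ exists in $H^1(I)$, and
$$\|f-R_jf\|\le\tfrac43|f|_j,\qquad \|(f-R_jf)'\|\le C2^j|f|_j. \tag{5.4}$$

Since $R_j=R_{j+1}\Pi_j$, the spaces
$$Y_j=R_jH^2(I)=R_{j+1}V(\rho^{(j)})$$
are finite-dimensional and increasing. By (5.4), their union is dense in $L_2(I)$. For $v\in V(\rho^{(j)})$ we have $|v|_{j+1}\le\|v\|/4$. Hence $\|R_{j+1}v\|\ge\frac23\|v\|$ and $\|(R_{j+1}v)'\|\le C2^j\|v\|$. It follows that $M(Y_j)\le C2^j$.

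Choose a design with $V_{n_j}=Y_j$. Then
$$y-P_{n_l}y_\delta=(y-R_ly)+P_{n_l}(R_ly-y_\delta),$$
and (5.2) follows from (5.4) and the bound for $M(Y_l)$. □

**Theorem 5.2.** *Let a countable family of admissible functions be given. There is a design such that, under deterministic noise and as $\delta\to0$, the worst-case $L_2$-error of (1.1) on $F_\psi$ is*

(i) *$O(\delta H(\delta)\log H(\delta))$ for every admissible $\psi$,*

(ii) *$O(\delta H(\delta))$ for every $\psi$ in the given family.*

*The truncation level may be chosen either from $\psi$ and $\delta$, or from $y_\delta$ and $\delta$ alone.*

*Proof.* Write $w_{\psi,\delta}=\log^+(1/(\delta\psi))$. For small $\delta$, the conditions
$$w_j\ge w_{\psi,\delta},\qquad 2^j\ge2\sigma(\delta) \tag{5.5}$$
imply $\rho^{(j)}\ge\rho_\delta$. For $|\omega|\le\sigma(\delta)$ this is immediate, and for larger $|\omega|$ it follows from Lemma 2.1(iii). Then $|y|_j\le\delta$ on $F_\psi$, and (5.2) applies.

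Define
$$w_j^0(\omega)=\min\Big\{2^{j/2},\frac{2^j}{j\omega}\Big\}1_{[0,2^j]}(\omega).$$
For the $i$-th function $\psi$ of the given family, $i\ge1$, put $w_j^i=w_{\psi,\varepsilon}$, where $\varepsilon\in(0,1)$ solves
$$\Lambda(\varepsilon)+\sigma(\varepsilon)+\log^2\varepsilon=2^{j-i}.$$
We have $\int w_j^0\le C2^j$ and $\int w_j^i\le\frac\pi22^{j-i}$. So $w_j=\sup_{i\ge0}w_j^i$ satisfies the assumptions of Lemma 5.1.

For any admissible $\psi$, monotonicity gives
$$w_{\psi,\delta}(\omega)\le\min\Big\{\log\frac1\delta,\ \frac{\pi\Lambda(\delta)}{2\omega}\Big\}.$$
By Lemma 2.1(i), condition (5.5) therefore holds for some $j$ with $2^j=O(\Lambda\log\Lambda)$. For the $i$-th prescribed function it holds as soon as $2^{j-i}\ge\Lambda(\delta)+\sigma(\delta)+\log^2\delta$, and thus with $2^j=O(\Lambda)$. Lemma 2.2 gives (i) and (ii).

For a choice that does not use $\psi$ we apply the balancing principle [12, 13]. Let $j_+$ be the least $m\ge1$ such that
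$$\|D_{n_m}y_\delta-D_{n_l}y_\delta\|\le2C_*2^l\delta\quad\text{for }m\le l\le\log_2(1/\delta).$$
Since $\Lambda(\delta)=O(\delta^{-1/2})$, the index $j$ found above is at most $\log_2(1/\delta)$ for small $\delta$. By (5.2), $j_+\le j$. The error at $n_{j_+}$ is then at most $3C_*2^j\delta$. □

We now show that, for a priori truncation, neither the logarithm nor the countability can be removed. Fix any design. Write $H_\theta$ for the entropy of $F_{\psi_\theta}$, and put
$$E_\theta(\delta)=\inf_n\max\Big\{\sup_{y\in F_{\psi_\theta}}\|(y-P_ny)'\|,\ \delta M(V_n)\Big\}.$$
If $n$ depends on $\theta$ and $\delta$ but not on the data, then the worst-case $L_2$-error of (1.1) is at least $E_\theta(\delta)$. This is clear for deterministic noise and follows from (4.4) for white noise. In view of (4.5), we measure the loss by
$$\gamma_\theta(h)=\frac{E_\theta(\delta)}{\delta h},\qquad\text{where } h=(\log(1/\delta))^{1+1/\theta}.$$

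**Lemma 5.3.** *For $0<a<1$ there is $C_a$ such that the following holds for all sufficiently large $h$ and all $1\le\gamma\le\log h$. If $\theta_1,\dots,\theta_m\in[a,1]$ have mutual distances at least $4/\log h$ and $\gamma_{\theta_i}(h)<\gamma$ for all $i$, then $m\le C_a\gamma$.*

*Proof.* Put $L_i=h^{\theta_i/(1+\theta_i)}$. By assumption there are $n_i$ such that $M(V_{n_i})\le\gamma h$ and $\|(y-P_{n_i}y)'\|\le\gamma he^{-L_i}$ on $F_{\psi_{\theta_i}}$.

Choose $n_0$ with $\|P_{n_0}1\|\ge1$. For $n\ge n_0$, the function $r=y-P_ny$ is orthogonal to $P_n1$. Its mean value $\bar r$ therefore satisfies $|\bar r|\le\|r-\bar r\|$, and Poincaré's inequality gives
$$\|y-P_ny\|\le2\|(y-P_ny)'\|. \tag{5.6}$$
All the classes contain the functions band-limited to $[-1,1]$ with $L_2(\mathbb R)$-norm at most $1/e$. On this infinite-dimensional set, the supremum of $\|(y-P_ny)'\|$ is positive for each fixed $n$. Hence $n_i\ge n_0$ for large $h$. The largest of the spaces $V_{n_i}$, call it $V$, then satisfies
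$$M(V)\le\gamma h,\qquad \operatorname{dist}(y,V)\le e^{-L_i/2}\quad(y\in F_{\psi_{\theta_i}},\ 1\le i\le m).$$

Let $\sigma_i=4^{-1/a}h^{1/(1+\theta_i)}$ and $\Omega_i=\{\sigma_i/2<|\omega|\le\sigma_i\}$. The separation of the exponents makes these bands disjoint, and $\psi_{\theta_i}\le e^{L_i/4}$ on $\Omega_i$. Define
$$\rho=\frac1m\sum_{i=1}^me^{L_i/2}1_{\Omega_i}.$$
Splitting a real $f\in X_\rho$ into its parts $f_i$ on the bands, we find
$$\operatorname{dist}(f,V)\le\sum_ie^{-L_i/4}\|f_i\|_{L_2(\mathbb R)}\le\|f\|_\rho .$$
Since $m\le1+\log h$ and $\sigma_iL_i=4^{-1/a}h$,
$$S(\rho)\ge\frac1{2\pi}\sum_i\sigma_i\Big(\frac{L_i}2-\log m\Big)\ge c_a\,mh .$$
The weight vanishes for $|\omega|>h^{1/(1+a)}$, and $h^{1/(1+a)}=o(h)$. Lemma 3.2(ii) now gives $\gamma h\ge M(V)\ge c_a\,mh$. □

**Theorem 5.4.** *For every design, the set of $\theta\in(0,1]$ with $E_\theta(\delta)=O(\delta H_\theta(\delta))$ is at most countable. The set of $\theta\in(0,1]$ with*
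$$E_\theta(\delta)=o\big(\delta H_\theta(\delta)\log H_\theta(\delta)\big)$$
*has Lebesgue measure zero.*

*Proof.* It suffices to consider $\theta\in[a,1]$. By Lemma 2.2 and (4.5), the two conditions mean $\gamma_\theta(h)=O(1)$ and $\gamma_\theta(h)=o(\log h)$.

Finitely many distinct exponents are $4/\log h$-separated for large $h$. So for each integer $\gamma\ge1$, Lemma 5.3 allows at most $C_a\gamma$ exponents with $\limsup_{h\to\infty}\gamma_\theta(h)<\gamma$. This proves the first assertion.

Fix $0<\eta<1$. The second set is contained in the increasing union of the sets
$$Z_N=\{\theta\in[a,1]:\gamma_\theta(h)<\eta\log h\ \text{ for all }h\ge N\}.$$
For large $h$, a maximal $4/\log h$-separated subset of $Z_N$ has at most $C_a\eta\log h$ points. Thus $Z_N$ has outer measure at most $8C_a\eta$, and so does the union. Let $\eta\to0$. □

## 6 The relation to the Legendre design

For polynomials of degree less than $n$ one has $M(V_n)\sim n^2/\pi$ [7]. This growth is forced by their accuracy. Indeed, suppose that a design approximates the analytic class $F_{\psi_1}$ with error $O(\exp(-cn^\beta))$, $\beta>0$. Theorem 4.1 and (4.5) give
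$$\Sigma(V_n)\ge M(V_n)\ge c\,n^{2\beta}.$$
So geometric convergence requires the factor $n^2$ in every design, and linear growth of the Markov constant permits at most root-exponential convergence. By Theorems 4.2 and 4.3, no method improves the order $\delta\log^2\delta$ of [12] on this class, under deterministic or Gaussian white noise.

The decomposition (3.2) also accounts for the agreement of the two noise models observed there for analytic functions. Each end point contributes a Volterra operator, whose operator norm $2S/\pi$ and Hilbert–Schmidt norm $S/\sqrt2$ are comparable. Only the skew-adjoint part distinguishes the two kinds of noise, and on the classes $F_{\psi_\theta}$ it changes the order only for $\theta<1/2$.

For $\theta<1$ the Legendre design is not order optimal with a priori truncation. Put $L=\log(1/\delta)$. If $\|(y-P_ny)'\|\le\sqrt\delta$ on $F_{\psi_\theta}$ and $\delta$ is small, then (5.6) and Lemma 2.2 force $n\ge cL^{1/\theta}$. Hence $E_\theta(\delta)\ge c\delta L^{2/\theta}$, which exceeds the optimal deterministic error by a factor of order $L^{1/\theta-1}$. The design of Theorem 5.2 loses only $O(\log\log(1/\delta))$ on each of these classes. By Theorem 5.4, no design with a priori truncation reduces this loss to $o(\log\log(1/\delta))$ except on a null set of exponents.
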